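# Inverse spectral theorems for the Laplacians of block Wigner matrices and sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting spectral distribution of an inhomogeneous random Laplacian is a function of the tree densities of its profile. We prove the converse in two regimes.

For centered generalized Wigner matrices with bounded variances and Lindeberg's condition, two block variance profiles give the same limit if and only if they are fractionally isomorphic. No genericity is assumed, and the analogous statement for the adjacency matrix is false. The proof rests on a transcendence theorem of Ax–Schanuel type for the Gaussian Stieltjes transform.

For random graphs with independent edges, bounded expected degrees and vanishing edge probabilities, no block or graphon structure is needed. Any upper tail of the limiting Laplacian spectrum determines all limiting tree densities. In this class, convergence of the spectral distribution is therefore equivalent to local weak convergence. The proof shows that the tail splits into peaks indexed by totally real algebraic integers, and it computes their masses.

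## 1. Introduction

The Laplacian eigenvalues are among the most widely used summaries of a network. They count its components and spanning trees, and they govern diffusion on it. They do not determine the network: almost every tree shares its Laplacian spectrum with another tree (McKay [19]). For a large random graph one usually keeps even less, namely the limit of the empirical spectral distribution (ESD). In this article we ask how much of the underlying model is encoded in this one probability measure.

The direct problem is well understood. For i.i.d. entries, Bryc et al. [8] identified the limit as the free convolution of the semicircle and Gaussian laws. Finer results were obtained by Huang and Landon [15] in the bulk and by Campbell et al. [9] at the edge. Chakrabarty et al. [11] treated inhomogeneous Erdős–Rényi graphs with diverging degrees. Building on the graphon approach of Zhu [23], Chatterjee and Hazra [12] allowed a general variance profile converging to a graphon $W$. They wrote each moment of the limit $\nu_W$ as a linear combination of the densities of trees in $W$.

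For bounded expected degrees, the limit exists by work of Khorunzhy et al. [17]. Bordenave and Lelarge [7] showed that local weak convergence implies convergence of the ESD. For inhomogeneous graphs the local limit is the multitype branching process of Bollobás et al. [6], and the adjacency spectrum was studied by Avena et al. [2]. The lower tail of the Laplacian spectrum was analysed by Khorunzhiy et al. [16], and Kühn [18] numerically attributed humps in the density to vertices of given degree.

In both regimes the limit can see at most the tree densities. Graphons with equal tree densities are called fractionally isomorphic (Grebík and Rocha [13]). Hladký et al. [14] showed that this is exactly the information carried by the branching process. It is far from clear that the spectrum retains all of it, since there are exponentially many trees of each size and only one moment of each order. Chakrabarty et al. [11] recovered a rank one profile from the adjacency spectrum, and they left open what the Laplacian limit says about the graph. A related question for matrices supported on Young diagrams is studied in [10].

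**Main contribution of the article:** We first solve the inverse problem for $\nu_W$ within the class of block models. Two such models have the same limit if and only if they are fractionally isomorphic (Theorem 2.1). The numbers of blocks need not be known or equal, and different blocks may have the same degree. The number of distinguishable blocks of positive degree is the least order of an algebraic differential equation satisfied by the formal Stieltjes transform (Theorem 2.2). We do not know whether Theorem 2.1 extends to all graphons.

We then solve the inverse problem for all random graphs with independent edges, bounded expected degrees and vanishing edge probabilities. The limit determines every tree density (Theorem 2.3), so the theorem of Bordenave and Lelarge has a converse in this class (Corollary 2.1). This follows from a description of the upper tail (Theorem 2.4), which appears to be new even for the Erdős–Rényi graph.

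The first proof adapts the method of differential forms of Ax [3]. General theorems of Ax–Schanuel type can be found in Blázquez-Sanz et al. [4]; we prove directly the case we need. The second proof starts from the familiar principle that large degrees create large eigenvalues (see, for example, Alt et al. [1]). The additional point is that an eigenvalue created by a cluster of adjacent large degrees is close to an algebraic integer, which can be made to identify the cluster.

**Outline of the article:** Section 2 contains the setup and the results, and Section 3 gives examples. The results on generalized Wigner matrices are proved in Section 4. The results on sparse graphs and the corollaries are proved in Section 5.

## 2. The setup and the results

### 2.1. Laplacian matrix

Let $A$ be a real symmetric $N\times N$ matrix and let $D$ be the diagonal matrix of its row sums. As in [12] we write $\Delta=A-D$. For graphs we use the nonnegative matrix $L=D-A$. The ESD of a symmetric matrix puts mass $1/N$ at each eigenvalue.

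### 2.2. Graphons and fractional isomorphism

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its degree function, and the density of a finite tree $T$ in it, are
$$d_W(x)=\int W(x,y)\,dy,\qquad t(T,W)=\int\prod_{uv\in E(T)}W(x_u,x_v)\prod_{v\in V(T)}dx_v .$$

**Definition 2.1.** Graphons $W$ and $U$ are *fractionally isomorphic* if $t(T,W)=t(T,U)$ for every finite tree $T$.

**Definition 2.2.** A finite partition $(P_i)$ of $[0,1]$ into sets of positive measure is *equitable* for $W$ if, for all $i,j$, the function $x\mapsto\int_{P_j}W(x,y)\,dy$ is a.e. constant on $P_i$. If such a partition exists, $W$ has *finite type*. We then write $q(W)$ for the least number of cells of positive degree in an equitable partition.

A block model, or step graphon, is constant on each $P_i\times P_j$ for some finite partition. Every step graphon has finite type.

### 2.3. The inverse problem for generalized Wigner matrices

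Let $A_N=(X_{ij})$ be symmetric, with independent entries on and above the diagonal. Put $X^0_{ij}=X_{ij}-\mathbb EX_{ij}$ and $\sigma_{ij}^2=\operatorname{Var}X_{ij}$. The assumptions of [12] are as follows.

**L.1 (Bounded variance)** $\sigma_{ij}^2\le1$.

**L.2 (Lindeberg's condition)** $N^{-2}\sum_{i,j}\mathbb E\big[|X^0_{ij}|^2\mathbf 1(|X^0_{ij}|\ge\varepsilon\sqrt N)\big]\to0$ for every $\varepsilon>0$.

**L.3 (Graphon convergence)** The step graphon with $N$ equal cells and values $\sigma_{ij}^2$ converges to $W$ in the cut metric.

By [12, Theorem 2.1 and Section 2.5], the ESD of $N^{-1/2}(\Delta_N-\mathbb E\Delta_N)$ then converges weakly in probability to a measure $\nu_W$, which is determined by its moments. These moments can be written as
$$\int\lambda^k\,d\nu_W=\sum_T\ \sum_{n_0+\dots+n_{2e}=k-2e}\int\prod_{uv\in E(T)}W(x_u,x_v)\ \mathbb E\prod_{j=0}^{2e}\Big(\sqrt{d_W(x_{v_j})}\,Z_{v_j}\Big)^{n_j}\,dx. \tag{2.1}$$
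Here $T$ runs over rooted planar trees, $e$ is the number of edges of $T$, and $v_0,\dots,v_{2e}$ is its depth-first walk. The $n_j$ are nonnegative integers and the $Z_v$ are independent standard Gaussians.

Only integer powers of $d_W$ survive the expectation, and each factor $d_W(x_v)$ amounts to attaching a leaf at $v$. Thus (2.1) is a linear combination of tree densities.

**Theorem 2.1.** *Let $W$ and $U$ be graphons of finite type. Then $\nu_W=\nu_U$ if and only if $W$ and $U$ are fractionally isomorphic.*

Let $G(z)=\sum_{k\ge0}z^{-k-1}\int\lambda^k\,d\nu_W$ be the Stieltjes transform, regarded as a formal series.

**Theorem 2.2.** *Let $W$ have finite type and let $m\geq 0$. There is a nonzero complex polynomial $P$ with $P(z,G,G',\dots,G^{(m)})=0$ if and only if $m\ge q(W)$.*

### 2.4. The inverse problem for sparse random graphs

Let $\mathbb G_N$ be a random graph on $[N]=\{1,\dots,N\}$ whose edges are present independently, with probabilities $p_{ij}=p_{ji}$ depending on $N$. We set $p_{ii}=0$ and write $L_N$ for the Laplacian, with no centering or scaling. The index $N$ may run through any infinite set of integers.

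**S.1 (Bounded expected degrees)** $d_i:=\sum_jp_{ij}\le C$ for a constant $C$.

**S.2 (Small edge probabilities)** $p_*:=\max_{i,j}p_{ij}\to0$.

**S.3 (Convergence of tree densities)** For every finite tree $T$ there is a limit
$$t_N(T):=\frac1N\sum_{\varphi:V(T)\to[N]}\ \prod_{uv\in E(T)}p_{\varphi(u)\varphi(v)}\longrightarrow t(T).$$

Under S.1 we have $t_N(T)\le C^{|E(T)|}$, so S.3 always holds along a subsequence. The next statement is standard, and we include a short proof.

**Proposition 2.1.** *Under S.1–S.3, $\mathrm{ESD}(L_N)$ converges weakly in probability to a measure $\mu_t$ determined by its moments. Each moment is a finite linear combination of the numbers $t(T)$, with universal coefficients.*

**Theorem 2.3.** *Consider two sequences satisfying S.1–S.3, with limiting tree densities $t$ and $\tilde t$. If $\mu_t$ and $\mu_{\tilde t}$ coincide on some half-line $[x_0,\infty)$, then $t(T)=\tilde t(T)$ for every finite tree $T$.*

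Suppose in particular that $p_{ij}=c\,w_{ij}/N$, where $c>0$ and the weights $w_{ij}\in[0,1]$ converge in the cut metric to a graphon $W$. Then $t(T)=c^{|E(T)|}t(T,W)$, and we denote the limit by $\mu_{cW}$. For every fixed $c>0$ and all graphons $W,U$, we obtain that $\mu_{cW}=\mu_{cU}$ if and only if $W$ and $U$ are fractionally isomorphic.

Let $B_j(v)$ be the subgraph induced by the vertices within distance $j$ of $v$, rooted at $v$. We say that $\mathbb G_N$ *converges locally* if, for a uniform vertex $o$ and every $j$, the isomorphism class of $B_j(o)$ converges in law.

**Corollary 2.1.** *Under S.1 and S.2 the following are equivalent:*

1. *$\mathrm{ESD}(L_N)$ converges weakly in probability to a deterministic probability measure;*
2. *S.3 holds;*
3. *$\mathbb G_N$ converges locally.*

*In that case each of the three limits determines the other two.*

### 2.5. Description of the upper tail

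Let $\mathcal T_r$ be the set of trees with vertex set $[r]$. For $T\in\mathcal T_r$ with adjacency matrix $A_T$, and for $n\in\mathbb Z^r$, put
$$H(T,n)=\operatorname{diag}(n)-A_T .$$
Let $\mathcal E_r$ be the set of all eigenvalues of such matrices of size at most $r$, with $\mathcal E_0=\emptyset$. Let $\mathcal P_r(\theta)$ be the set of pairs $(T,n)\in\mathcal T_r\times\mathbb Z^r$ for which $\theta$ is an eigenvalue of $H(T,n)$.

For $T\in\mathcal T_r$ define a measure on $[0,C]^r$ by
$$\sigma_{T,N}=\frac1N\sum_{\varphi:[r]\to[N]}\Big(\prod_{uv\in E(T)}p_{\varphi(u)\varphi(v)}\Big)\,\delta_{(d_{\varphi(1)},\dots,d_{\varphi(r)})}.$$
Its mixed moments are the values of $t_N$ on the trees obtained by attaching leaves to $T$. Under S.1 and S.3 it therefore converges weakly to a measure $\sigma_T$ of total mass $t(T)$. When $n_i\ge\deg_Ti$ for all $i$, set
$$\rho(T,n)=\int\prod_{i=1}^r e^{-y_i}\frac{y_i^{\,n_i-\deg_Ti}}{(n_i-\deg_Ti)!}\,d\sigma_T(y). \tag{2.2}$$
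We write $\mathbf 1=(1,\dots,1)$.

**Theorem 2.4.** *Assume S.1–S.3. Let $r\ge1$ and $\theta\in\mathbb R\setminus\mathcal E_{r-1}$. Then $\mathcal P_r(\theta)$ is finite. There is $\delta_0=\delta_0(r,\theta)>0$ such that, for each fixed $\delta\in(0,\delta_0]$ and integers $k\to\infty$,*
$$\mu_t\big([k+1+\theta-\delta,\ k+1+\theta+\delta]\big)=\frac1{r!}\sum_{(T,n)\in\mathcal P_r(\theta)}\rho(T,n+k\mathbf 1)+O\big(k^{-(r+1/3)k}\big).$$

### 2.6. Finitely many moments

For block models both inverse theorems are stable. Let $m_j(W)$ be the $j$-th moment of $\nu_W$, or alternatively of $\mu_{cW}$ for a fixed $c>0$.

**Corollary 2.2.** *For each $q$ there are $J\in\mathbb N$ and $\alpha>0$ with the following property. For every tree $T$ there is a constant $C_T$ such that all step graphons $W,U$ with at most $q$ blocks satisfy*
$$|t(T,W)-t(T,U)|\le C_T\max_{j\le J}|m_j(W)-m_j(U)|^{\alpha}.$$

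## 3. Some examples

### 3.1. Stochastic block models

Let $W$ be a step graphon whose $q$ cells are intervals, and join $i$ and $j$ with probability $\varepsilon_NW(i/N,j/N)$. If $\varepsilon_N\to0$ and $N\varepsilon_N\to\infty$, the adjacency matrix divided by $\sqrt{\varepsilon_N}$ satisfies L.1–L.3, and the centered Laplacian has limit $\nu_W$. If $\varepsilon_N=c/N$, the uncentered Laplacian has limit $\mu_{cW}$.

Suppose that the blocks have distinct degrees. The densities of stars determine the degrees and sizes of the blocks, and the densities of double stars determine the connection probabilities. Either limit therefore identifies all parameters, up to relabelling, among models with at most $q$ blocks. At the other extreme, a model of constant degree is fractionally isomorphic to a constant graphon.

For $\varepsilon_N=c/N$, the proof of Proposition 2.1 shows that each moment of $\mathrm{ESD}(L_N)$ is within $O_{\mathbb P}(N^{-1/2})$ of its limit. By Corollary 2.2, a $q$-block model that best fits the first $J$ moments recovers each tree density up to $O_{\mathbb P}(N^{-\alpha/2})$. This uses only the eigenvalues of one sample.

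### 3.2. Theorem 2.1 fails for the adjacency matrix

Take five blocks of equal size. Let $W$ be the $0$–$1$ graphon of a 4-cycle together with an isolated vertex. Let $U$ be that of the tree with edges $12,23,34,35$. These graphs encode the Young diagrams $(2,2)$ and $(3,1)$. Coincidences of this kind appear in [10], and we only give a direct check.

By Zhu's moment formula [23], after dilation by $\sqrt5$ the formal Stieltjes transform of the adjacency limit is $\frac15\sum_vg_v$. Here $(g_v)$ is the unique solution of $g_v=(z-\sum_{u\sim v}g_u)^{-1}$ in $z^{-1}\mathbb C[[z^{-1}]]$.

Let $g=(z-2g)^{-1}$. For $W$ we have $\sum_vg_v=4g+1/z$. For $U$, substitution shows that
$$g_1=\frac g{1+g^2},\qquad g_2=g,\qquad g_3=\frac{g(1+2g^2)}{1+g^2},\qquad g_4=g_5=\frac{g(1+g^2)}{1+2g^2}.$$
The sum is again $4g+1/z$, so the two adjacency limits agree. The degree distributions differ, so $W$ and $U$ are not fractionally isomorphic.

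### 3.3. Sparse Erdős–Rényi graphs

For $p_{ij}=c/N$ we have $\sigma_T=c^{r-1}\delta_{(c,\dots,c)}$. By Salez [22], every totally real algebraic integer is an eigenvalue of a tree. Hence $\bigcup_r\mathcal E_r$ is exactly the set of these numbers.

By Theorem 2.4, a small window around $k+1+\theta$ has mass $k^{-rk}e^{O(k)}$ when $\theta\in\mathcal E_r\setminus\mathcal E_{r-1}$. If $\theta$ is not a totally real algebraic integer, the mass is $O(k^{-rk})$ for any given $r$, once the window is small enough. For example, the golden ratio has $r=2$, with $n=(1,0)$ or $(0,1)$. Its peak has mass asymptotic to
$$\frac{e^{-2c}c^{2k}}{k!\,(k-1)!}.$$

### 3.4. Graphs without a graphon limit

Assumptions S.1 and S.2 also cover spatial models. One example is $p_{ij}\le c\,b_N^{-1}\mathbf 1(|i-j|\le b_N)$ with $b_N\to\infty$ arbitrarily slowly.

Assumption S.2 cannot be dropped from Corollary 2.1. The Shrikhande graph and the $4\times4$ rook's graph are regular and cospectral, but their vertex neighbourhoods differ. Take $\lfloor N/16\rfloor$ disjoint copies of one or the other according to the parity of $N$, and add isolated vertices. The ESD converges, while the graphs do not converge locally.

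## 4. Proof of Theorems 2.1 and 2.2

### 4.1. Preparatory lemmas

We work in the field $\mathbb F=\mathbb C((z^{-1}))$ of formal Laurent series, and a prime denotes differentiation in $z$. The formal Stieltjes transform of the standard Gaussian law is
$$\Phi(w)=\sum_{j\ge0}(2j-1)!!\,w^{-2j-1},\qquad\text{and it satisfies}\qquad \Phi'(w)=1-w\Phi(w).$$
Define $G_x\in\mathbb F$ in the same way as $G$, but with the root variable in (2.1) fixed at $x$. Thus $G=\int G_x\,dx$. Put $\Sigma_x=\int W(x,y)G_y\,dy$.

**Lemma 4.1.** *Write $s=d_W(x)$. If $s=0$, then $G_x=1/z$. Otherwise*
$$G_x=s^{-1/2}\Phi(w_x),\qquad w_x=s^{-1/2}(z-\Sigma_x), \tag{4.1}$$
*and*
$$G_x=z^{-1}+2sz^{-3}+O(z^{-5}),\qquad w_x^2=z^2/s-2+O(z^{-2}). \tag{4.2}$$
*Moreover, $G_x$ is a.e. constant on each cell of any equitable partition.*

*Proof.* Multiply (2.1) by $z^{-k-1}$ and sum over $k$ and the $n_j$. Each visit of the walk to a vertex $v$ contributes a factor $(z-\sqrt{d_W(x_v)}Z_v)^{-1}$. A vertex with $j$ children is visited $j+1$ times. Decomposing at the root gives
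$$G_x=\sum_{j\ge0}\Sigma_x^{\,j}\,\mathbb E(z-\sqrt sZ)^{-j-1}=\mathbb E\,(z-\Sigma_x-\sqrt sZ)^{-1}.$$
This proves (4.1) and the case $s=0$. Since $\Sigma_x=s/z+O(z^{-3})$, we obtain (4.2). The displayed equation determines the coefficients of $G_x$ recursively, and the last assertion follows by induction on their order. ∎

Let $\Omega$ be the $\mathbb F$-vector space of Kähler differentials of the abstract field $\mathbb F$ over $\mathbb C$. We write $\mathrm d$ for the universal derivation and for the exterior derivative. We use two standard facts (Ax [3], Rosenlicht [21]).

**(D1)** Elements of $\mathbb F$ are algebraically independent over $\mathbb C$ if and only if their differentials are linearly independent over $\mathbb F$.

**(D2)** There is an $\mathbb F$-linear map $\iota:\Omega\to\mathbb F$ with $\iota(\mathrm df)=f'$. There is also an additive map $\mathcal L:\Omega\to\Omega$, the Lie derivative, with $\mathcal L(a\,\mathrm df)=a'\,\mathrm df+a\,\mathrm d(f')$.

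In particular, $\mathcal L(\mathrm da/a)=\mathrm d(a'/a)$.

**Lemma 4.2.** *If $a\in\mathbb F^\times$ and $u\in\mathbb F$ satisfy $\mathrm da/a=\mathrm du$, then $u\in\mathbb C$.*

*Proof.* Suppose $u\notin\mathbb C$. By (D1), $\mathbb C(a,u)$ has transcendence degree one, so it is the function field of a smooth projective curve. The differentials of this field are spanned by $\mathrm du$ and inject into $\Omega$. The identity therefore holds on the curve. At a pole of $u$, the form $\mathrm du$ has a pole of order at least two. But $\mathrm da/a$ has only simple poles. ∎

**Proposition 4.1.** *Let $w_i=c_iz+O(1)\in\mathbb F$ with $c_i\ne0$, for $1\le i\le n$, where $n\ge1$. Assume that $w_i^2-w_j^2\notin\mathbb C$ for $i\ne j$, and put $f_i=\Phi(w_i)$. Then the forms*
$$\omega_i=\mathrm df_i-(1-w_if_i)\,\mathrm dw_i$$
*are linearly independent over $\mathbb F$. Moreover, the field $\mathbb C(w_1,f_1,\dots,w_n,f_n)$ has transcendence degree at least $n+1$ over $\mathbb C$.*

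*Proof.* Put $u_i=w_i^2/2$. From $f_i'=(1-w_if_i)w_i'$, a direct computation gives
$$\iota\omega_i=0,\qquad\mathcal L\omega_i=-u_i'\,\omega_i,\qquad\mathrm d\omega_i=-\mathrm du_i\wedge\omega_i. \tag{4.3}$$
Every nonzero $b\in\mathbb F$ has $b'/b=O(z^{-1})$, whereas $u_i'=c_i^2z+O(1)$. Hence
$$b'=u_i'\,b\quad\Longrightarrow\quad b=0. \tag{4.4}$$
Also $\omega_i\neq0$. Otherwise (D1) would make the series $\Phi$ algebraic, hence convergent near infinity, which it is not.

Suppose that $\sum_{i\in I}a_i\omega_i=0$ is a nontrivial relation with $|I|$ minimal. Then $|I|\ge2$, and we may assume $1\in I$ and $a_1=1$. Applying $\mathcal L+u_1'$ gives a relation in which $\omega_1$ does not occur. By minimality all its coefficients vanish, that is,
$$a_i'/a_i=u_i'-u_1'\qquad(i\in I).$$
Set $\psi_i=a_i\omega_i$ and $\xi_i=\mathrm da_i/a_i-\mathrm du_i+\mathrm du_1$. Then $\xi_1=0$, and
$$\mathcal L\psi_i=-u_1'\psi_i,\qquad\mathcal L\xi_i=0,\qquad\mathrm d\psi_i=(\xi_i-\mathrm du_1)\wedge\psi_i .$$

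Let $I'=I\setminus\{1\}$. The exterior derivative of $\sum_{i\in I}\psi_i=0$ gives $\sum_{i\in I'}\xi_i\wedge\psi_i=0$. The forms $(\psi_j)_{j\in I'}$ are linearly independent by minimality. Fix $i\in I'$ and take the wedge product with all $\psi_j$ for $j\in I'\setminus\{i\}$. This gives $\xi_i\wedge\bigwedge_{j\in I'}\psi_j=0$, so
$$\xi_i=\sum_{j\in I'}b_j\psi_j\qquad\text{with }b_j\in\mathbb F.$$
Applying $\mathcal L$ yields $b_j'=u_1'b_j$, so $\xi_i=0$ by (4.4). Lemma 4.2 now gives $u_i-u_1\in\mathbb C$, contrary to the hypothesis.

The $\omega_i$ are thus independent. They lie in $\ker\iota$ and $\mathrm dw_1$ does not. The span of the $\mathrm dw_i$ and $\mathrm df_i$ therefore has dimension at least $n+1$, and (D1) completes the proof. ∎

### 4.2. Proof of Theorem 2.1

Fractionally isomorphic graphons have the same moments (2.1), and hence the same limit.

For the converse, consider the series $G_x$ of both $W$ and $U$. After discarding null sets, Lemma 4.1 shows that there are finitely many of them. Let $h_0=1/z$, and let $h_1,\dots,h_n$ be the distinct series that occur, in either graphon, at points of positive degree. If $n=0$, both graphons vanish, so assume $n\ge1$.

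By (4.2), $h_i$ determines the corresponding degree $s_i$. As a series in $1/w$, $\Phi$ has a compositional inverse. So $h_i$ also determines the corresponding series $w_i$ and $\Sigma_i$ in (4.1).

Suppose that $w_i^2-w_j^2$ is constant. By (4.2), the constant is zero and $s_i=s_j$. The leading coefficients are positive, so $w_i=w_j$, and then $h_i=h_j$. Thus Proposition 4.1 applies to $w_1,\dots,w_n$.

Each $\Sigma_i$ is a linear combination of $h_0,\dots,h_n$ with constant coefficients. Hence all $w_i$ and $\Phi(w_i)=\sqrt{s_i}\,h_i$ lie in $\mathbb C(z,h_1,\dots,h_n)$. This field has $n+1$ generators and, by Proposition 4.1, transcendence degree at least $n+1$. Therefore
$$z,h_1,\dots,h_n\ \text{ are algebraically independent over }\mathbb C. \tag{4.5}$$
In particular, $h_0,\dots,h_n$ are linearly independent over $\mathbb C$.

Let $P_i^W$ be the set where the series of $W$ equals $h_i$, and define $P_i^U$ likewise. Put $\Sigma_0=0$. For a.e. $x\in P_i^W$,
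$$\Sigma_i=\sum_j\Big(\int_{P_j^W}W(x,y)\,dy\Big)h_j ,$$
and the same identity holds for $U$. By linear independence, the integral is a number $s_{ij}$ that depends neither on $x$ nor on the choice of graphon.

If $\nu_W=\nu_U$, then $\sum_i|P_i^W|\,h_i=\sum_i|P_i^U|\,h_i$. So $|P_i^W|=|P_i^U|=:\pi_i$ for every $i$. Root a tree $T$ at a vertex $o$ and integrate from the leaves inwards. For both graphons the density of $T$ equals
$$\sum_{\varphi:V(T)\to\{0,\dots,n\}}\pi_{\varphi(o)}\prod_{v\text{ a child of }u}s_{\varphi(u)\varphi(v)} .$$
This proves the theorem. ∎

### 4.3. Proof of Theorem 2.2

The case $W=0$ is trivial. Otherwise apply Section 4.2 with $U=W$. The sets $P_i^W$ of positive measure form an equitable partition, and by Lemma 4.1 every equitable partition refines it. Hence $n=q(W)$.

Let $K=\mathbb C(z,h_1,\dots,h_n)$ and define the derivation $\nabla f=\mathrm df-f'\,\mathrm dz$. It takes values in $\ker\iota$ and satisfies $\mathcal L\nabla f=\nabla(f')$. Consider the $n\times n$ matrix over $K$ given by
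$$R_{ij}=\delta_{ij}+s_i^{-1}(1-w_if_i)\,s_{ij}=\delta_{ij}+O(z^{-2}).$$
It is invertible. From (4.1), and since $s_{i0}=0$,
$$\sum_jR_{ij}h_j'=s_i^{-1}(1-w_if_i),\qquad\sum_jR_{ij}\nabla h_j=s_i^{-1/2}\,\omega_i .$$
The first identity shows that $K$ is closed under differentiation. By (4.3), the $K$-span $V$ of $\omega_1,\dots,\omega_n$ is then stable under $\mathcal L$. The second identity shows that $\nabla K\subset V$, and that
$$\nabla G=\sum_{i=1}^n\kappa_i\omega_i,\qquad\kappa_i=\pi_is_i^{-1/2}+O(z^{-2})\ne0 .$$

Let $V_0\subset V$ be the $K$-span of the forms $\mathcal L^j\nabla G=\nabla G^{(j)}$ for $j\ge0$. We claim that $V_0=V$.

If not, choose a nonzero $K$-linear functional $\ell:V\to K$ that vanishes on $V_0$ and has as few nonzero values $b_i=\ell(\omega_i)$ as possible. Since all $\kappa_i$ are nonzero, there are at least two such values, say $b_i$ and $b_j$.

The functional $\omega\mapsto\ell(\omega)'-\ell(\mathcal L\omega)$ is also $K$-linear and vanishes on $V_0$. Its value at $\omega_l$ is $b_l'+u_l'b_l$. By minimality it is a multiple of $\ell$. Thus $a=b_j/b_i\in K$ satisfies $a'/a=u_i'-u_j'$. It follows that
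$$\xi:=\mathrm da/a-\mathrm du_i+\mathrm du_j=\nabla a/a-\nabla u_i+\nabla u_j$$
belongs to $V$ and satisfies $\mathcal L\xi=0$. Expanding $\xi$ in the basis $(\omega_l)$ and using (4.3) and (4.4), we get $\xi=0$. Lemma 4.2 then gives $u_i-u_j\in\mathbb C$, a contradiction.

So $V_0$ has dimension $n$. If one of the forms $\mathcal L^j\nabla G$ lies in the span of its predecessors, so do all later ones. Hence $\nabla G,\dots,\nabla G^{(m)}$ are independent over $K$ exactly when $m<n$. The same holds over $\mathbb F$, because the $\omega_i$ are independent over $\mathbb F$. Since $\mathrm dz\notin\ker\iota$, (D1) shows that $z,G,\dots,G^{(m)}$ are algebraically independent exactly when $m<n$. ∎

## 5. Proof of Theorems 2.3, 2.4 and Corollaries 2.1, 2.2

### 5.1. Preparatory lemmas

For a connected graph $F$, let $X_F$ be the number of injective homomorphisms from $F$ to $\mathbb G_N$. For $T\in\mathcal T_r$, let $Z(T,n)$ be the number of isomorphisms $\varphi$ from $T$ onto an induced subgraph of $\mathbb G_N$ such that each $\varphi(i)$ has degree $n_i$ in $\mathbb G_N$.

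**Lemma 5.1.** *Assume S.1 and S.2, and for (c) and (d) also S.3.*

*(a) $\mathbb EX_F/N=t_N(F)+O(p_*)$ if $F$ is a tree, and $\mathbb EX_F/N=O(p_*)$ otherwise. In both cases $\operatorname{Var}X_F=O(N)$.*

*(b) For each $j$, $\mathbb E\,e^{|B_j(v)|}$ is bounded uniformly in $N$ and $v$. The expected number of $v$ for which $B_j(v)$ is not a tree is $O(Np_*)$.*

*(c) If $n_i\ge\deg_Ti$ for all $i$, then $\mathbb EZ(T,n)/N\to\rho(T,n)$.*

*(d) For $r\ge2$ the measure $\sigma_T$ is carried by $(0,C]^r$.*

*Proof.* (a) Sum over the vertices of a spanning tree from the leaves inwards. Each summation costs at most $C$, and each additional edge costs at most $p_*$. Forcing two vertices of a tree to have the same image reduces one summation to a single term. So non-injective maps contribute $O(p_*)$ to $t_N$. Two copies of $F$ are independent unless they share an edge, and then their union is connected. This gives the variance bound.

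(b) Explore the ball breadth first, and let $S_l$ be the size of the $l$-th sphere. Given the past, $S_{l+1}$ is at most a sum of independent Bernoulli variables with total mean at most $CS_l$. For $s\ge1$ the conditional expectation of $s^{S_{l+1}}$ is thus at most $e^{C(s-1)S_l}$. Iterating proves the first claim. If $B_j(v)$ is not a tree, then $v$ lies in a connected subgraph with a cycle and at most $2j+1$ vertices, and (a) applies.

(c) Fix an injective $\varphi$. Its image induces $T$ with probability $(1+O(p_*))\prod_{uv\in E(T)}p_{\varphi(u)\varphi(v)}$. The numbers of edges from the vertices $\varphi(i)$ to the rest of the graph are independent of this event and of each other. Each is within $O(p_*)$ in total variation of a Poisson variable with mean $d_{\varphi(i)}$. Sum over $\varphi$ and use $\sigma_{T,N}\to\sigma_T$.

(d) Rooting $T$ at $i$ gives $\sigma_{T,N}(y_i<\varepsilon)\le\varepsilon C^{r-2}$. The set $\{y_i<\varepsilon\}$ is open in $[0,C]^r$, so the bound passes to the limit. ∎

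*Proof of Proposition 2.1.* Write $L_N$ as the sum of $(e_i-e_j)(e_i-e_j)^{\top}$ over the edges, and expand $\operatorname{Tr}L_N^k$. A sequence of edges contributes only if its union is connected. So $\operatorname{Tr}L_N^k$ is a universal linear combination of the $X_F$, over connected graphs $F$ with at most $k$ edges. By Lemma 5.1(a), $N^{-1}\operatorname{Tr}L_N^k$ converges in $L^2$ to a linear combination of tree densities.

Since $0\le L_N\le2D_N$, the limit is at most $2^kk!\,e^{C(e-1)}$. Carleman's condition holds, and the method of moments applies. ∎

**Lemma 5.2.** *Let $\theta\notin\mathcal E_{r-1}$. Then $\mathcal P_r(\theta)$ is finite, and $\theta$ is a simple eigenvalue for each of its members. There is $\delta_0>0$ such that no matrix $H(T,n)$ of size at most $r$ has an eigenvalue $\lambda$ with $0<|\lambda-\theta|\le3\delta_0$.*

*Proof.* Suppose that a sequence of distinct pairs $(T,n)$ of size at most $r$ has eigenvalues tending to $\theta$. Pass to a subsequence along which $T$ is fixed and the unit eigenvectors converge to some $\psi$. We may also assume that each $n_i$ is either constant or tends to $\pm\infty$.

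At least one coordinate diverges. The eigenvalue equation forces $\psi_i=0$ at every such coordinate. So $\theta$ is an eigenvalue of the principal submatrix on the remaining coordinates. This submatrix is a direct sum of matrices $H(T',n')$ of size less than $r$, a contradiction.

Hence only finitely many pairs have an eigenvalue in some neighbourhood of $\theta$. This gives the finiteness and the existence of $\delta_0$. A multiple eigenvalue would survive the deletion of a vertex, by interlacing, and would then belong to $\mathcal E_{r-1}$. ∎

The next lemma is deterministic. Fix $r\geq1$, put $\eta=1/(2r+2)$, and let $k$ be a large integer. In a finite graph we use the following terms.

- A *hub* is a vertex of degree at least $(1-\eta)k$.
- A *cluster* is a connected component of the subgraph induced by the hubs.
- A vertex $v$ is *$j$-tame* if $B_j(v)$ is a tree with at most $k^{5/4}$ vertices.
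- A cluster is *good* if it is a tree with at most $r$ vertices, all of them 3-tame.

Let $S$ be the union of the good clusters, $Q$ the set of 2-tame non-hubs, and $X$ the set of remaining vertices. The restriction $H$ of $L$ to $S$ is the direct sum of the matrices $H(T,n)$ of the good clusters, where $n$ lists the degrees in the whole graph. Write $\mathcal N(M,\lambda)$ for the number of eigenvalues of $M$ greater than $\lambda$.

**Lemma 5.3.** *There are $k_0$ and $C_r$, depending only on $r$, with the following property. For $k\ge k_0$, $|\lambda-k|\le\eta k/4$ and $\varepsilon=C_rk^{-3/4}$,*
$$\mathcal N(H+1,\lambda+\varepsilon)\le\mathcal N(L,\lambda)\le\mathcal N(H+1,\lambda-\varepsilon)+|X| .$$

*Proof.* The restriction of $L$ to $S\cup Q$ is
$$M=\begin{pmatrix}H&-B\\-B^\top&L_Q\end{pmatrix},$$
where $B$ is the adjacency matrix between $S$ and $Q$. By interlacing,
$$\mathcal N(M,\lambda)\le\mathcal N(L,\lambda)\le\mathcal N(M,\lambda)+|X|.$$
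Let $D_S$ and $D_Q$ be the restrictions of $D$. Implied constants below depend only on $r$.

**Step 1: $\|L_Q\|\le(1-\eta/2)k$.** Discard isolated vertices. As in Merris [20], the absolute row sums of $D_Q^{-1}L_QD_Q$ give
$$\|L_Q\|\le\max_{u\in Q}\Big(\deg u+\frac1{\deg u}\sum_{w\in Q,\ w\sim u}\deg w\Big).$$
If $\deg u\le\eta k/2$, the bracket is at most $\eta k/2+(1-\eta)k$. Otherwise 2-tameness bounds it by $(1-\eta)k+2k^{1/4}/\eta$. Both bounds suffice for large $k$.

**Step 2: estimates on $B$.** Let $v\in S$. It has fewer than $r$ hub neighbours. Every other neighbour $u$ belongs to $Q$, because $B_2(u)\subset B_3(v)$.

For $u\in Q$ let $h(u)$ be the number of its neighbours in $S$. In the tree $B_3(v)$, a hub at distance two accounts, together with its children, for at least $(1-\eta)k$ vertices. Therefore
$$\sum_{u\in Q,\ u\sim v}(h(u)-1)\le2k^{1/4},\qquad\sum_{u\in Q,\ u\sim v}h(u)\deg u\le k^{5/4}+k\cdot2k^{1/4}.$$
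The first sum is the off-diagonal row sum of $BB^\top$, and the second is the row sum of $BD_QB^\top$. Hence
$$\|BB^\top-D_S\|\le r+2k^{1/4},\qquad\|BD_QB^\top\|\le3k^{5/4}. \tag{5.1}$$

**Step 3: the Schur complement.** By Step 1, $\lambda-L_Q\ge\eta k/4$. Since $0\le L_Q\le2D_Q$,
$$0\le(\lambda-L_Q)^{-1}-\lambda^{-1}=\lambda^{-1}L_Q(\lambda-L_Q)^{-1}\le\frac8{\eta k\lambda}D_Q .$$
Combine this with (5.1) and $\|D_S-H\|\le r$. In operator norm,
$$H-\lambda+B(\lambda-L_Q)^{-1}B^\top=H-\lambda+\frac H\lambda+O(k^{-3/4})=\Big(1+\frac1\lambda\Big)(H+1-\lambda)+O(k^{-3/4}).$$
The block $L_Q-\lambda$ is negative definite. So $\mathcal N(M,\lambda)$ equals the number of positive eigenvalues of the left side. Weyl's inequality completes the proof. ∎

### 5.2. Proof of Theorem 2.4

Take $\delta_0$ from Lemma 5.2, fix $\delta\le\delta_0$, and apply Lemma 5.3 to $\mathbb G_N$ with $k$ large.

**Exceptional vertices.** Let $Y_1$ be the number of vertices that are not 3-tame, and $Y_2$ the number of cycles of length at most $r$. Let $Y_3$ be the number of pairs $(T',\varphi)$, where $T'\in\mathcal T_{r+1}$ and $\varphi$ is an injective homomorphism of $T'$ whose image consists of hubs. Put $Y=Y_1+Y_2+Y_3$. Every vertex of a cluster of size greater than $r$ lies in such an image, so $|X|\le(r+1)Y$.

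By Lemma 5.1(a) and (b),
$$\limsup_N\frac{\mathbb E(Y_1+Y_2)}N=O\big(e^{-k^{5/4}}\big).$$
In a configuration counted by $Y_3$, each of the $r+1$ vertices sends at least $m=\lceil(1-\eta)k\rceil-r$ edges to the rest of the graph. These events are independent of each other and of the edges of $T'$. Each has probability at most $C^m/m!$. Thus
$$\frac{\mathbb EY_3}N\le|\mathcal T_{r+1}|\,C^r\Big(\frac{C^m}{m!}\Big)^{r+1}=k^{-(r+1/2)k}e^{O(k)},$$
and consequently
$$\limsup_N\frac{\mathbb EY}N=O\big(k^{-(r+1/3)k}\big). \tag{5.2}$$

**Counting eigenvalues.** Put $\lambda_0=k+1+\theta$. Let $J$ be the number of good clusters which, with their degrees, are isomorphic to $(T,n+k\mathbf 1)$ for some $(T,n)\in\mathcal P_r(\theta)$. By Lemma 5.2, $H+1$ has exactly $J$ eigenvalues within $3\delta_0$ of $\lambda_0$, and all of them equal $\lambda_0$.

Take $k$ so large that $\varepsilon<\delta/2$, and let $\gamma\in\{\delta/2,2\delta\}$. By Lemma 5.3, the number of eigenvalues of $L_N$ in $(\lambda_0-\gamma,\lambda_0+\gamma]$ differs from $J$ by at most $|X|$.

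Each cluster counted by $J$ contributes exactly $r!$ maps to
$$Z:=\sum_{(T,n)\in\mathcal P_r(\theta)}Z(T,n+k\mathbf 1).$$
For large $k$, the image of any other contributing map is a tree of hubs that is not a good cluster. Either it is a whole cluster containing a vertex that is not 3-tame, or it is adjacent to a further hub. Hence $0\le Z-r!J\le r!Y_1+Y_3$.

By Lemma 5.1(c) and (5.2), every limit point of $\mathbb E\,\mathrm{ESD}(L_N)\big((\lambda_0-\gamma,\lambda_0+\gamma]\big)$ as $N\to\infty$ equals
$$\frac1{r!}\sum_{(T,n)\in\mathcal P_r(\theta)}\rho(T,n+k\mathbf 1)+O\big(k^{-(r+1/3)k}\big).$$
The expected ESD converges weakly to $\mu_t$. By the portmanteau theorem, $\mu_t([\lambda_0-\delta,\lambda_0+\delta])$ is at least the upper limit for $\gamma=\delta/2$, and at most the lower limit for $\gamma=2\delta$. ∎

### 5.3. Proof of Theorem 2.3

We first find many peaks to which only one tree contributes.

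**Lemma 5.4.** *For $r\ge2$ there is a set $\Lambda\subset\{r,r+1,\dots\}^r$ that is closed under addition, spans $\mathbb R^r$, and has the following property. If $T\in\mathcal T_r$, $n\in\Lambda$ and $\theta$ is an eigenvalue of $H(T,n)$, then $\theta\notin\mathcal E_{r-1}$, and $\mathcal P_r(\theta)$ consists of the $r!$ relabellings of $(T,n)$.*

*Proof.* Call $a\in(0,\infty)^r$ *generic* if its coordinates are distinct and
$$\sum_{i<j}\frac{\epsilon_{ij}}{a_i-a_j}\ne0$$
for every nonzero choice of $\epsilon_{ij}\in\{-1,0,1\}$. Each such sum is a nonzero rational function, so there is a closed ball $\mathcal K$ of generic vectors. Let
$$\Lambda=\mathbb Z^r\cap\bigcup_{s\ge s_0}s\mathcal K$$
with $s_0$ large. This set spans $\mathbb R^r$. It is closed under addition because $\mathcal K$ is convex.

Let $n=sa\in\Lambda$ with $a\in\mathcal K$ and $s\ge s_0$. The gaps between the $n_i$ are of order $s$. By second order perturbation theory, the eigenvalues of $H(T,n)$ are
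$$\lambda_i=n_i+\sum_{j\sim i}\frac1{n_i-n_j}+O(s^{-2}), \tag{5.3}$$
uniformly in $a$. For a nonempty proper subset $I\subset[r]$, the terms from edges inside $I$ cancel, and
$$\sum_{i\in I}(\lambda_i-n_i)=\frac1s\sum_{i\in I,\ j\notin I,\ i\sim j}\frac1{a_i-a_j}+O(s^{-2}).$$
The sum on the right is nonempty because $T$ is connected. By genericity and compactness, its absolute value is bounded above and away from zero. So $\sum_{i\in I}\lambda_i\notin\mathbb Z$ when $s_0$ is large.

The characteristic polynomial of $H(T,n)$ is therefore irreducible over $\mathbb Q$, and $\theta$ has algebraic degree $r$. In particular $\theta\notin\mathcal E_{r-1}$.

Any $(T',n')\in\mathcal P_r(\theta)$ has this same characteristic polynomial. By Weyl's inequality we can relabel it so that $|n_i'-\lambda_i|\le r$ for all $i$. The gaps of $n'$ are then of order $s$, so (5.3) also holds for $(T',n')$.

Comparing the two expansions gives $n_i'-n_i=O(1/s)$, so $n'=n$. Comparing them again, the sums $\sum_{j\sim i}(a_i-a_j)^{-1}$ for $T$ and $T'$ differ by $O(1/s)$. By genericity, $i$ has the same neighbours in both trees. Finally, the $r!$ relabellings are distinct because the $n_i$ are distinct. ∎

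We now prove the theorem. We may use the same constant $C$ for both sequences. The one-vertex tree has density $1$, so fix $T\in\mathcal T_r$ with $r\ge2$. By Lemma 5.1(d), $\sigma=\sigma_T-\tilde\sigma_T$ is a finite signed measure on $(0,C]^r$. For $n\in\Lambda$ put
$$d\sigma^{n}(y)=\prod_{i=1}^re^{-y_i}y_i^{\,n_i-\deg_Ti}\,d\sigma(y).$$

**Step 1: the total mass of $\sigma^n$ is zero.** Apply Theorem 2.4 to both sequences, with $\theta$ an eigenvalue of $H(T,n)$. The quantity $\rho$ is invariant under relabelling, and the two spectral measures agree on $[x_0,\infty)$. Lemma 5.4 therefore gives
$$\rho(T,n+k\mathbf 1)-\tilde\rho(T,n+k\mathbf 1)=O\big(k^{-(r+1/3)k}\big).$$
The product of the factorials in (2.2) is $k^{rk}e^{O(k)}$. Hence
$$\Big|\int(y_1\cdots y_r)^k\,d\sigma^n\Big|\le k^{-k/3}e^{O(k)}. \tag{5.4}$$

Let $\tau$ be the image of $\sigma^n$ under $y\mapsto y_1\cdots y_r$. It is a finite signed measure on $(0,C^r]$. For large $|\zeta|$,
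$$\int\frac{d\tau(x)}{\zeta-x}=\sum_{k\ge0}\zeta^{-k-1}\int x^k\,d\tau .$$
By (5.4) the series converges for every $\zeta\ne0$. The Stieltjes transform of $\tau$ thus extends holomorphically to $\mathbb C\setminus\{0\}$. By Stieltjes inversion, $\tau$ vanishes off the origin, so $\tau=0$. In particular $\sigma^n$ has total mass zero.

**Step 2: $\sigma=0$.** Fix $n^0\in\Lambda$. For every $n\in\Lambda$ we have $n^0+n\in\Lambda$, so Step 1 gives
$$\int y_1^{n_1}\cdots y_r^{n_r}\,d\sigma^{n^0}=0 .$$
These monomials span a subalgebra of $C_0((0,C]^r)$. They vanish nowhere, and they separate points because $\Lambda$ spans $\mathbb R^r$. By the Stone–Weierstrass theorem, $\sigma^{n^0}=0$.

The density of $\sigma^{n^0}$ with respect to $\sigma$ is positive, so $\sigma=0$. Taking total masses gives $t(T)=\tilde t(T)$. ∎

### 5.4. Proof of Corollary 2.1

Proposition 2.1 shows that (2) implies (1).

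Assume (1). Every subsequence has a further subsequence satisfying S.3. All of these have the same spectral limit, so by Theorem 2.3 they have the same tree densities. This proves (2).

The equivalence of (2) and (3) is routine. Assume (2), and let $T$ be a rooted tree of depth at most $j$. The computation in Lemma 5.1(c) gives
$$\mathbb P(B_j(o)\cong T)\longrightarrow\frac1{|\operatorname{Aut}T|}\int\prod_{v:\ \operatorname{depth}(v)<j}e^{-y_v}\,d\sigma_T(y),$$
where the automorphisms fix the root. By Lemma 5.1(b) the balls are tight, and they are trees with probability tending to one. So (3) holds.

Assume (3). Then $\mathbb EX_T/N$ is the expected number of copies of $T$ rooted at $o$. This number is a function of a ball of fixed radius, and it is bounded by a power of the size of that ball. Lemma 5.1(b) gives uniform integrability, and (2) follows from Lemma 5.1(a).

In each implication the second limit is determined by the first. ∎

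### 5.5. Proof of Corollary 2.2

Parametrize a pair $(W,U)$ of step graphons with at most $q$ blocks by their block sizes and values. The parameters range over a compact semialgebraic set. The differences $m_j(W)-m_j(U)$ and $t(T,W)-t(T,U)$ are polynomials in them.

By Hilbert's basis theorem, the moment differences with $j\le J$ generate the ideal of all moment differences, for some $J$. Likewise, the differences for finitely many trees $T_1,\dots,T_l$ generate the ideal of all tree differences. Put
$$f=\max_{j\le J}|m_j(W)-m_j(U)|,\qquad g=\max_{i\le l}|t(T_i,W)-t(T_i,U)|.$$
If $f=0$, all moments agree, so the two measures agree. Then $g=0$ by Theorem 2.1 or Theorem 2.3.

The Łojasiewicz inequality [5, Corollary 2.6.7] applies to continuous semialgebraic functions on a compact semialgebraic set with $\{f=0\}\subset\{g=0\}$. It gives $g\le C'f^\alpha$ for some $C',\alpha>0$. Every tree difference is a polynomial combination of the chosen ones, so it is bounded by a constant times $g$. ∎
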